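# Doubly Exponential Tails and Their Breakdown for Randomized Load Balancing Models with Bursty Markovian Arrival Processes and General Service Times

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we study the stationary supermarket model with $n$ first-come-first-served servers and $d\ge2$ choices, fed by a Markovian arrival process (MAP) that switches among finitely many regimes at rates independent of $n$. We assume that the mean load is below one, that some regime is overloaded, and that the service time has a finite moment of some order $p>d/(d-1)$. We bound the upper quantiles of the queue lengths, from both sides, by a sum of two terms. One is the usual contribution of the $d$ choices. The other is the largest backlog that the arrivals produce during one exceptionally long service.

For phase-type (PH) service times, the longest queue is asymptotic in probability to $(1/\log d+1/\theta)\log\log n$, where $\theta$ is the decay rate of an associated fluid queue. In general, the limiting queue length profiles are almost surely doubly exponential if and only if the service time has a finite stretched exponential moment. Thus lognormal service times, and power laws of index greater than $d/(d-1)$, lose the doubly exponential tail that their fixed points have under Poisson arrivals. If the service time also has finite variance, the mean of a limiting profile decays exponentially at rate $\theta$, for every $d\ge2$. No asymptotic independence of the queues is assumed.

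## 1 Introduction

In the supermarket model, each arriving customer samples $d$ of $n$ servers and joins the shortest sampled queue. The model explains why a small amount of probing is so effective in data centers and other large service systems. For Poisson arrivals, exponential service times, load $\rho<1$ and $d\ge2$, Vvedenskaya, Dobrushin and Karpelevich [18] and Mitzenmacher [15] found that the limiting fraction of queues with at least $k$ customers is $\rho^{(d^k-1)/(d-1)}$. Luczak and McDiarmid [14] proved that the longest stationary queue has length $\log\log n/\log d+O(1)$.

For general service times, Bramson [6] proved stability under renewal arrivals. For Poisson arrivals and first-come-first-served (FCFS) service, Bramson, Lu and Prabhakar [7] proved asymptotic independence when the hazard rate is decreasing or the load is small. In [8] they showed that, for a power law of index $\beta$, the fixed point is doubly exponential when $\beta>d/(d-1)$ and has a power tail when $\beta<d/(d-1)$. Aghajani and Ramanan [2] obtained the hydrodynamic limit on finite time intervals. Agarwal and Ramanan [1] showed that its physical invariant states are doubly exponential for a broad class of service distributions with tails $O(t^{-\beta})$, $\beta>d/(d-1)$.

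Much less is known for non-Poisson arrivals. Motivated by bursty traffic, Li and Lui [12] asked whether, and in what way, such arrivals or non-exponential service times can destroy the doubly exponential law. They considered PH service times and a MAP all of whose transitions are accelerated by $n$. They proposed a doubly exponential fixed point that separates into an arrival factor and a service factor. Their later model [13] also admits a Markov-modulated Poisson process whose environment is not accelerated. Both papers work with differential equations for expected fractions. An accelerated environment averages out as $n\to\infty$, whereas an unaccelerated one can overload all the servers at once. To our knowledge, neither the stationary tail nor the longest queue has been determined in the latter situation.

This paper answers the question of Li and Lui for MAPs with both time scales, under the moment condition $E S^p<\infty$ for some $p>d/(d-1)$. We make three contributions when some regime is overloaded.

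The first is an additive decomposition. In the sense of the two-sided bounds of Theorem 1, the length reached by a fraction $1/x$ of the queues is
$$
\frac{\log\log x}{\log d}+\frac{\log(1+T(x))}{\theta},
$$
for all large $x\le n$. Here $\theta$ depends only on the arrival process, and $T(x)$ is the upper $1/x$ quantile of the equilibrium residual service time.

The second is an exact criterion. The limiting profiles are almost surely doubly exponential if and only if $E\exp(S^a)<\infty$ for some $a>0$, and we identify the exponent. For PH service times, the base $d$ is replaced by a smaller number that stays bounded as $d\to\infty$.

The third concerns the expected fractions. For service times of finite variance they decay only exponentially, at a rate that does not depend on $d$.

The first result, and the formula for the exponent, also hold without overload if $E\exp(S^a)<\infty$ for some $a>0$. This covers the model of [12].

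Our upper bound uses the layered induction of Azar, Broder, Karlin and Upfal [4], started from an exponential Lyapunov function. For balls and bins, such functions were used by Peres, Talwar and Wieder [16]. Talwar and Wieder [17] combined the two tools to treat the heavily loaded case of Berenbrink, Czumaj, Steger and Vöcking [5]. The constant $\theta$ comes from the theory of Markov fluid queues; see Anick, Mitra and Sondhi [3] and Elwalid and Mitra [11]. The additional device here is to subtract from each queue its own random fluctuations. The exponential function then satisfies a pathwise inequality, even for heavy-tailed service times.

The paper is arranged as follows. Section 2 describes the model. Section 3 states the decomposition, and Section 4 gives its consequences for the limiting tails. Section 5 constructs the Lyapunov function. Sections 6 and 7 prove the upper and lower bounds, and Section 8 concludes.

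## 2 Supermarket Model Description

In this section, we define the model and collect the properties of the arrival process that we need. Logarithms are natural unless a base is shown, and $\mathbf e$ is a column vector of ones. The positive constants $c,C$ may change from line to line. They may depend on the model and on fixed auxiliary parameters, but never on $n$.

The *regime* $J(t)$ is a finite irreducible Markov chain with generator $\mathbf B$. While $J(t)=j$, customers arrive according to a MAP with descriptor $(n\mathbf C_j,n\mathbf D_j)$. These MAPs have a common finite phase space, each generator $\mathbf C_j+\mathbf D_j$ is irreducible, and a change of regime leaves the phase $\phi(t)$ unchanged. The input is therefore the MAP
$$
\bigl(\mathbf B\otimes\mathbf I+n\operatorname{diag}(\mathbf C_j),\ n\operatorname{diag}(\mathbf D_j)\bigr).
$$
One regime gives the input of [12], and one phase gives a Markov-modulated Poisson process.

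We call $(J(t),\phi(t))$ the *environment*. The arrival intensity is $n\lambda(t)$, where $\lambda(t)=(\mathbf D_{J(t)}\mathbf e)_{\phi(t)}$. Fix $L\ge1$ with $\lambda(t)\le L$. Let $\boldsymbol\nu_j$ be the stationary vector of $\mathbf C_j+\mathbf D_j$. The load of regime $j$ is $\lambda_j=\boldsymbol\nu_j\mathbf D_j\mathbf e$, which may be zero. Let $\rho$ be the stationary mean of $\lambda_{J(t)}$.

Each customer samples $d\ge2$ servers uniformly with replacement and joins a shortest sampled queue, with ties broken uniformly. Service is FCFS. The service times are independent copies of a positive random variable $S$ with distribution $G$. **Throughout the paper we assume**
$$
0<\rho<1,\qquad ES=1,\qquad ES^p<\infty\ \text{ for some }p>\frac d{d-1}.\tag{1}
$$
Put $q=\min(p-1,p/2)$. Then $q>1/(d-1)$.

Let $Q_i(t)$ be the number of customers at server $i$, and let $R_i(t)$ be the residual service time, which is zero at an idle server. Each service time is drawn when the service begins, so $R_i(t)$ is known at time $t$. Together with the environment, these variables form a right-continuous Markov process. The following lemma is proved in Section 5.

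**Lemma 1.** *For all large $n$, the process has a unique stationary distribution. The stationary process on $\mathbb R$ almost surely has all queues empty at arbitrarily remote past times.*

We work with the stationary process unless stated otherwise. Write
$$
s_k(t)=\frac1n\#\{i:Q_i(t)\ge k\}.
$$
If $Q_i(t)=k$, the arrival intensity at server $i$ is
$$
a_i(t)=\lambda(t)\sum_{l=0}^{d-1}s_k(t)^l\,s_{k+1}(t)^{d-1-l}.
$$
Consequently,
$$
\frac1n\sum_i a_i=\lambda,\qquad \lambda s_{Q_i}^{d-1}\le a_i\le d\lambda s_{Q_i}^{d-1},\qquad Q_i\le Q_j\ \Longrightarrow\ a_i\ge a_j.\tag{2}
$$

Let $\Lambda(\vartheta)$ be the Perron eigenvalue of $\mathbf B+\vartheta\operatorname{diag}(\lambda_j)$. It is convex and analytic, with $\Lambda(0)=0$ and $\Lambda'(0)=\rho$, and $\Lambda'(\vartheta)\to\max_j\lambda_j$ as $\vartheta\to\infty$. Define
$$
\theta=\sup\{\vartheta>0:\Lambda(\vartheta)<\vartheta\}\in(0,\infty].
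$$
Thus $\theta<\infty$ exactly when some regime is *overloaded*, meaning that $\lambda_j>1$. In that case $\Lambda(\theta)=\theta$, and we put $\Delta=\Lambda'(\theta)-1>0$.

For a small parameter $\eta\in(0,1/4]$, define the fluid backlog and its recent maximum by
$$
V(t)=\sup_{u\le t}\int_u^t(\lambda(v)-1+10Ld\eta)\,dv,\qquad V^*(W)=\sup_{-W\le t\le0}V(t).
$$
From now on we often omit the variable of integration.

**Lemma 2.** *The following hold for all large $n$, uniformly in the initial state $z$ of the environment.*

*(a) Fix $0<\vartheta<\theta$ and a sufficiently small $\eta$. Then $E_z\exp\{\vartheta\int_0^t(\lambda-1+10Ld\eta)\}\le Ce^{-ct}$. In the stationary environment,*
$$
P(V^*(W)>y)\le CWe^{-\vartheta y},\qquad W\ge1,\ y\ge0.
$$

*(b) $P_z(\int_0^t\lambda<\rho t/2)\le Ce^{-ct}$.*

*(c) If $\theta<\infty$, then for each $\varepsilon>0$ and all large $\ell$,*
$$
P_z\Bigl(\int_0^\ell(\lambda-1)\ge(1-\varepsilon)\Delta\ell\Bigr)\ge e^{-(1+\varepsilon)\theta\Delta\ell}.
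$$

*(d) Fix a partition of an interval $[0,\ell_0]$ into intervals of length $r$. With probability at least $c$, we have $\int\lambda\ge\rho r/2$ on every interval of the partition.*

**Proof.** Fix $\vartheta\in\mathbb R$, and let $h$ be a positive right eigenvector for $\Lambda(\vartheta)$. Solve $(\mathbf C_j+\mathbf D_j)g_j=\lambda_j\mathbf e-\mathbf D_j\mathbf e$, and put $h^{(n)}(j,\phi)=h_j(1+\vartheta g_j(\phi)/n)$. If $\mathcal L_n$ is the generator of the environment, then
$$
(\mathcal L_n+\vartheta\lambda)h^{(n)}=(\Lambda(\vartheta)+O(1/n))\,h^{(n)}
$$
coordinatewise. The Feynman–Kac formula gives
$$
\log E_z\exp\Bigl(\vartheta\int_0^t\lambda\Bigr)=t\Lambda(\vartheta)+O(1+t/n).\tag{3}
$$

The first assertion of (a) follows at once. For the second, round the endpoints of the integral to integers and sum the Chernoff bounds. Part (b) follows from (3) with a small negative $\vartheta$.

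By (3) and the Gärtner–Ellis theorem [10, Theorem 2.3.6], $\ell^{-1}\int_0^\ell\lambda$ satisfies a large deviation principle along every sequence with $n,\ell\to\infty$. Its speed is $\ell$ and its rate function is the Legendre transform $\Lambda^*$. Since $\Lambda^*(1+\Delta)=\theta\Delta$, this proves (c).

For (d), with probability bounded below the regime reaches a state of maximal load before time $r/4$ and remains there until $\ell_0$. That load is at least $\rho$. The ergodic theorem for the accelerated phase process completes the proof. ∎

## 3 Decomposition of the Queue Length Profile

In this section, we state the main theorem and specialize it to the longest queue.

For $x\ge1$, let
$$
K_n(x)=\max\{k:s_k(0)\ge1/x\}.
$$
Thus $K_n(n/m)$ is the length of the $m$th longest queue. For $x\ge n$, $K_n(x)$ is the maximum length $Q^{(n)}_{\max}$.

The service distribution enters through the number $T(x)$ defined by
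$$
E(S-T(x))^+=1/x,
$$
and through
$$
\alpha=\sup\{a\ge0:E\exp(S^a)<\infty\}\in[0,\infty].
$$
The function $T$ is increasing, and
$$
T(x)\le Cx^{1/(p-1)},\qquad \limsup_{x\to\infty}\frac{\log(1+T(x))}{\log\log x}=\frac1\alpha.\tag{4}
$$
The first bound and the inequality "$\le$" in the second follow from Markov's inequality. Conversely, suppose that $T(x)\le(\log x)^{1/a}$ for large $x$. Then $P(S>t+1)\le E(S-t)^+\le e^{-t^a}$ for large $t$, so $\alpha\ge a$.

With $1/\infty=0$, define
$$
f(x)=\frac{\log\log x}{\log d}+\frac{\log(1+T(x))}{\theta}.
$$

**Theorem 1.** *Assume (1), and assume that $\theta<\infty$ or $\alpha>0$. For every $\varepsilon\in(0,1)$ there are $c,x_0>0$ such that, whenever $n\ge x\ge x_0$,*
$$
(1-\varepsilon)f(x^{1-\varepsilon})\le K_n(x)\le(1+\varepsilon)f(x^{1+\varepsilon})\tag{5}
$$
*with probability at least $1-(\log x)^{-c}$.*

The two terms of $f$ have a simple meaning. About a fraction $1/x$ of the servers have been serving a single customer for the last $T(x)$ time units. The largest burst during that period raised most queues to about $\theta^{-1}\log T(x)$. Above that level, the $d$ choices allowed some queues a further $\log_d\log x$ customers. The other servers have since drained, but the blocked ones still show the sum.

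The two bounds agree to first order if
$$
\lim_{\varepsilon\downarrow0}\ \limsup_{x\to\infty}\frac{f(x^{1+\varepsilon})}{f(x)}=1.\tag{6}
$$
This holds for PH service times, for which $T(x)$ is of order $\log x$. Taking $x=n$ gives the following corollary.

**Corollary 2.** *Under the assumptions of Theorem 1 and (6), $Q^{(n)}_{\max}/f(n)\to1$ in probability. In particular, for PH service times,*
$$
\frac{Q^{(n)}_{\max}}{\log\log n}\longrightarrow\frac1{\log d}+\frac1\theta\qquad\text{in probability.}
$$

**Remark 1.** With one regime we have $\theta=\infty$. Corollary 2 and Theorem 3 below then confirm, for the stationary system itself, the qualitative prediction of [12] that the tail is doubly exponential with base $d$. We do not use the closed form in [12, Theorem 1]. For a MAP with several phases it cannot be exact, since it gives a fraction of busy servers smaller than $\rho$.

## 4 Two Different Tails

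In this section, we let $n\to\infty$ and compare the limiting profile with its mean. The laws of $(s_k(0))_{k\ge0}$ on $[0,1]^{\mathbb N}$ are tight. Let $\pi=(\pi_k)$ be any subsequential limit in distribution. We call $\pi$ *doubly exponential* if $\liminf_k k^{-1}\log\log(1/\pi_k)>0$.

### 4.1 The tail of the profile

**Theorem 3.** *Under the assumptions of Theorem 1, almost surely*
$$
\liminf_{k\to\infty}\frac1k\log\log\frac1{\pi_k}=\Bigl(\frac1{\log d}+\frac1{\alpha\theta}\Bigr)^{-1},\tag{7}
$$
*where the right side is zero if $\alpha=0$. Hence, if some regime is overloaded, $\pi$ is almost surely doubly exponential if and only if $E\exp(S^a)<\infty$ for some $a>0$. If (6) holds, then $f(1/\pi_k)/k\to1$ almost surely.*

**Proof.** Let $k^-$ be the least integer not below the left side of (5), and let $k^+$ be the least integer above its right side. The event $\{s_{k^-}\ge1/x,\ s_{k^+}\le1/x\}$ is closed. It therefore has probability at least $1-(\log x)^{-c}$ for $\pi$ as well.

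Apply the Borel–Cantelli lemma along $\log x_j=(1+\varepsilon)^j$, and interpolate by monotonicity. Since $\varepsilon$ is arbitrary, almost surely $K(x)=\max\{k:\pi_k\ge1/x\}$ satisfies (5) for every $\varepsilon$ and all sufficiently large $x$. In particular, $\pi_k>0$ and $\pi_k\to0$. By (4),
$$
\limsup_{x\to\infty}\frac{K(x)}{\log\log x}=\frac1{\log d}+\frac1{\alpha\theta}.
$$
The relations $k\le K(1/\pi_k)$ and $1/\pi_{K(x)}\le x$ show that this upper limit equals $\limsup_k k/\log\log(1/\pi_k)$. This proves (7).

Under (6) we have $K(x)\sim f(x)$, and the last assertion follows from $K(1/(2\pi_k))<k\le K(1/\pi_k)$. ∎

### 4.2 The tail of the mean

The number $E\pi_k$ is the limit of $P(Q_1(0)\ge k)$ along the chosen subsequence. The next theorem is proved at the end of Section 7.

**Theorem 4.** *Assume (1), $\theta<\infty$ and $ES^2<\infty$. Then*
$$
\lim_{k\to\infty}\frac1k\log E\pi_k=-\theta.
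$$

Thus, for PH service times and an overloaded regime, the profile is almost surely doubly exponential while its mean is exponential. No deterministic fixed point describes both.

### 4.3 Examples

**Example one.** Suppose that $\theta<\infty$. Condition (6) holds in each of the following cases. In the fourth row, $\sigma^2$ is the variance of $\log S$. In the last row, $\beta>d/(d-1)$.

| Service time | $Q^{(n)}_{\max}$ is asymptotic in probability to | Almost sure tail |
|---|---|---|
| Bounded | $\log\log n/\log d$ | $\log\log(1/\pi_k)\sim k\log d$ |
| PH | $(1/\log d+1/\theta)\log\log n$ | $\log\log(1/\pi_k)\sim k/(1/\log d+1/\theta)$ |
| Weibull, shape $\alpha$ | $(1/\log d+1/(\alpha\theta))\log\log n$ | $\log\log(1/\pi_k)\sim k/(1/\log d+1/(\alpha\theta))$ |
| Lognormal | $\sigma\sqrt{2\log n}/\theta$ | $\log(1/\pi_k)\sim\theta^2k^2/(2\sigma^2)$ |
| $P(S>t)=t^{-\beta+o(1)}$ | $\log n/(\theta(\beta-1))$ | $\log(1/\pi_k)\sim\theta(\beta-1)k$ |

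In the last two rows, $d$ disappears from the leading term. Under Poisson arrivals these distributions have doubly exponential fixed points [1, 8]. The second row shows that bursts with exponential service times also preserve a doubly exponential profile. The breakdown therefore comes from bursts and long services acting together.

**Example two.** Let the input be Poisson at rate $2n$ during exponential on periods of mean $10$, and zero during exponential off periods of mean $30$. Then $\rho=1/2$ and $\theta=1/10-1/30=1/15$. For exponential service times and $d=2$, the coefficient of $\log\log n$ is about $16.44$, compared with $1.44$ for Poisson arrivals at the same load. No fixed $d$ brings it below $15$.

## 5 An Exponential Lyapunov Function

In this section, we show that most queues stay close to or below the fluid backlog. Fix $\eta\in(0,1/4]$. Lemmas 3 and 4 hold for the stationary process, and also for the process started empty at time $0$, with no activity before that time. The second version is used to prove Lemma 1.

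Let $A_i(u,v]$, $D_i(u,v]$ and $B_i(u,v]$ be the number of arrivals, the number of departures and the busy time of server $i$ in $(u,v]$. Put
$$
M_i(u,v]=A_i(u,v]-\int_u^va_i,\qquad N_i(u,v]=B_i(u,v]-D_i(u,v].
$$
Then
$$
Q_i(v)=Q_i(u)+\int_u^v(a_i-1_{\{Q_i>0\}})+M_i(u,v]+N_i(u,v].\tag{8}
$$
We measure the fluctuations of server $i$ by
$$
Z_i(t)=\sup_{u\le v\le t}\bigl\{|M_i(u,v]|+|N_i(u,v]|-\eta(t-u)\bigr\}.
$$

We use Meyer's time change theorem; see [9]. It states that finitely many simple counting processes without common jumps, whose compensators are continuous and tend to infinity, become independent unit Poisson processes when each is run on the clock of its own compensator. It also applies conditionally on the initial $\sigma$-field.

**Lemma 3.** *There is a constant $C_0$ such that, for all $n$, $t$ and $y\ge1$,*
$$
P(Z_i(t)>y)\le C_0y^{-q},
$$
*and*
$$
P\bigl(\#\{i:Z_i(t)>y\}\ge m\bigr)\le2^{1-m/2}\qquad\text{whenever }m\ge C_0ny^{-q}.
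$$

**Proof.** We have $Z_i\le Z_i^M+Z_i^N$, where each summand is defined like $Z_i$, with only one of the two absolute values and with $\eta/2$ in place of $\eta$. It suffices to prove, for either summand $Z_i^\bullet$, every set $\mathcal I$ of servers and all large $y$, that
$$
P\bigl(Z_i^\bullet(t)>y/2\text{ for all }i\in\mathcal I\bigr)\le(Cy^{-q})^{|\mathcal I|}.\tag{9}
$$
The second assertion then follows by summing over sets of size $m'=\lceil m/2\rceil$ and using $\binom n{m'}\le(en/m')^{m'}$. Bounded $y$ is covered by enlarging $C_0$.

Put $\zeta=\eta/24$, and let $w_0$ be the power of two in $(y/2,y]$. We may assume that $\zeta w_0\ge1$. The scale $w$ ranges over $w_0,2w_0,4w_0,\ldots$.

*Service fluctuations.* Let $S_1,S_2,\ldots$ be the service times that server $i$ begins after time $t-w$. Let $\mathcal E_i(w)$ be the event
$$
\max_{j\le2w}|S_1+\cdots+S_j-j|>\zeta w.
$$
By the Doob and Marcinkiewicz–Zygmund inequalities, the $p$th moment of this maximum is at most $Cw^{\max(1,p/2)}$. Hence $P(\mathcal E_i(w))\le Cw^{-q}$.

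Fix one scale $w_i$ for each $i\in\mathcal I$. Every service time is independent of the past when it is drawn, and its position in the corresponding list is known before it is drawn. The lists therefore form an array of independent copies of $S$, and the events $\mathcal E_i(w_i)$ are independent. Summing over the choices of scales gives
$$
P\Bigl(\bigcap_{i\in\mathcal I}\bigcup_w\mathcal E_i(w)\Bigr)\le(Cy^{-q})^{|\mathcal I|}.\tag{10}
$$

Suppose now that no $\mathcal E_i(w)$ occurs. For each $w$, at most $2w$ services begin in $(t-w,t]$, and each has length at most $1+2\zeta w\le3\zeta w$.

Every service that meets $[t-w,t]$ began after $t-2w$. Otherwise it began in $(t-w',t-w'/2]$ for some scale $w'\ge4w$, and its length would be at least $w'/4>3\zeta w'$.

For $v\le t$, let $g(v)$ be the time spent up to $v$ on services begun after $t-2w$, minus the number of those services completed by $v$. Since $\mathcal E_i(2w)$ does not occur, $|g(v)|\le2\zeta w+1\le3\zeta w$. Thus
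$$
|N_i(u,v]|=|g(v)-g(u)|\le6\zeta w,\qquad t-w\le u\le v\le t.
$$
For a given $u$ we can choose such a $w$ with $w\le w_0+2(t-u)$. It follows that $Z_i^N(t)\le6\zeta w_0\le y/2$, and (10) proves (9) for $Z^N$.

*Arrival fluctuations.* Let $\Pi$ be the unit Poisson process obtained by time changing the arrivals at server $i$ after $t-w$. Their compensator diverges because $a_i\ge\lambda n^{1-d}$. Now let $\mathcal E_i(w)$ be the event $\sup_{z\le Ldw}|\Pi(z)-z|>\zeta w$. Its probability is at most $Cw^{-q}$, and Meyer's theorem gives the independence required for (10). Outside $\mathcal E_i(w)$ we have $|M_i(u,v]|\le2\zeta w$ for $t-w\le u\le v\le t$. We conclude as before. ∎

Define the corrected queue length
$$
X_i(t)=\inf_{u\le t}\Bigl\{Q_i(u)+\int_u^t(a_i-1_{\{Q_i>0\}}+\eta)\Bigr\}.
$$
By (8), and because the infimum is taken over a growing set,
$$
Q_i-Z_i\le X_i\le Q_i,\qquad dX_i\le(a_i-1_{\{Q_i>0\}}+\eta)\,dt.\tag{11}
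$$
The second relation is an inequality between measures. In particular, $X_i$ has no upward jumps.

Choose $y_0\ge1$ with $C_0y_0^{-q}\le\eta$, and put $\gamma=\eta/y_0$. Let $\chi(t)$ be the indicator that more than $\eta n$ servers have $Z_i(t)>y_0$. By Lemma 3, $E\chi(t)\le2^{1-\eta n/2}$. Our Lyapunov function is
$$
\Phi(t)=\frac1n\sum_ie^{\gamma X_i(t)}.
$$

**Lemma 4.** *Almost surely,*
$$
d\Phi\le\gamma\bigl[(\lambda-1+8Ld\eta+Ld\chi)\Phi+1\bigr]dt.\tag{12}
$$

**Proof.** Write $\xi_i=e^{\gamma X_i}$. An idle server has $\xi_i\le1$, so (11) gives
$$
d\Phi\le\gamma\Bigl[\frac1n\sum_ia_i\xi_i-(1-\eta)\Phi+1\Bigr]dt.
$$
If $\chi=1$, the result follows from $a_i\le Ld$.

Suppose that $\chi=0$, and let $\mathcal G=\{i:Z_i\le y_0\}$. Then $|\mathcal G|\ge(1-\eta)n$, and $\xi_i\le e^{\gamma Q_i}\le e^\eta\xi_i$ on $\mathcal G$. By (2), the sequences $a_i$ and $e^{\gamma Q_i}$ are oppositely ordered. Chebyshev's sum inequality yields
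$$
\sum_{\mathcal G}a_i\xi_i\le\frac{n\lambda}{|\mathcal G|}\sum_{\mathcal G}e^{\gamma Q_i}\le(1+3\eta)\lambda\sum_{\mathcal G}\xi_i.
$$

A server outside $\mathcal G$ with $a_i\le\lambda$ contributes at most $\lambda\xi_i$. If $a_i>\lambda$, then (2) gives $s_{Q_i}>d^{-1/(d-1)}\ge1/2$. At least $n/4$ servers of $\mathcal G$ then have length at least $Q_i$, so $\xi_i\le4e^\eta\Phi\le6\Phi$. There are at most $\eta n$ servers outside $\mathcal G$. Therefore
$$
\frac1n\sum_ia_i\xi_i\le(\lambda+3L\eta+6Ld\eta)\Phi.
$$
Since $3L+6Ld+1\le8Ld$, this proves (12). ∎

**Proof of Lemma 1.** Start the system empty, and take $\eta$ small and $n$ large. From (12),
$$
d\log(1+\Phi)\le\gamma\Bigl[\lambda-1+8Ld\eta+Ld\chi+\frac2{1+\Phi}\Bigr]dt.
$$
By Lemma 2(a), Jensen's inequality and $E\chi\le\eta$,
$$
E\int_0^t(\lambda-1+8Ld\eta+Ld\chi)\le C-Ld\eta t.
$$
Hence $\liminf_t t^{-1}\int_0^tE(1+\Phi)^{-1}>0$.

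We have $Q_i\le X_i+Z_i$, and $R_i(t)>y$ implies $Z_i(t+y)\ge(1-\eta)y$. By Lemma 3, for some bound depending on $n$, the expected long-run fraction of time at which all queue lengths and residual times are below that bound is therefore positive.

Let $o$ be the state with empty queues and a specified environment. It is accessible from every state: the environment moves to the specified state and then has no transition or arrival while the queues drain. From the bounded set above, the probability of being at $o$ after a suitable fixed time is bounded below. Thus $o$ is an accessible regeneration state occupied for a positive fraction of time. By the renewal theorem its mean return time is finite, and both assertions follow. ∎

We now combine the estimates over a long time window. Put
$$
H=n^d,\qquad \omega=(\log n)^2/n.
$$

**Lemma 5.** *Fix a family of at most $n^{d+2}$ counting processes, each with intensity at most $Ln$. For large $n$, there is an event $\Omega_n$ of probability at least $1-1/n$ on which, for all $t\in[-H,0]$ and $y\ge1$,*
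$$
\frac1n\#\{i:Z_i(t)>y\}\le Cy^{-q}+\omega,\tag{13}
$$
$$
\Phi(t)\le Ce^{\gamma V(t)},\tag{14}
$$
$$
\frac1n\#\{i:Q_i(t)>V(t)+y\}\le Cy^{-q}+\omega.\tag{15}
$$
*On the same event, every process $\mathcal N$ of the family and its compensator $\widehat{\mathcal N}$ satisfy*
$$
\tfrac12\widehat{\mathcal N}(u,v]-(\log n)^2\le\mathcal N(u,v]\le2\widehat{\mathcal N}(u,v]+(\log n)^2,\qquad -H\le u\le v\le0.\tag{16}
$$

**Proof.** Apply Lemma 3 at integer times and at integers $y\le n^{1/q}+1$, with $m=C_0ny^{-q}+\frac12(\log n)^2$, and take a union bound. Monotonicity in $y$, and the inequality $Z_i(t')\le Z_i(t)+\eta$ for $t-1\le t'\le t$, then give (13).

The process $\chi$ is stationary. By the maximal ergodic inequality, for each integer $j$,
$$
P\Bigl(\sup_{u<j}\frac1{j-u}\int_u^j\chi>\eta\Bigr)\le\frac{E\chi(0)}\eta.
$$
Outside an event of exponentially small probability, we thus have $\int_u^t\chi\le\eta(t-u+1)$ for all $t\in[-H,0]$ and $u\le t$. Consequently,
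$$
\int_u^t(\lambda-1+8Ld\eta+Ld\chi)\le V(t)-\eta(t-u)+Ld.
$$
Integrate (12) from a past time at which all queues were empty, so that $\Phi\le1$. This gives (14).

If $Q_i>V+y$, then $X_i>V+y/2$ or $Z_i>y/2$. Hence (13) and (14) imply (15).

Finally, a Poisson variable of mean $z$ exceeds $2z+b$ with probability at most $e^{-b}$, and the same bound holds for falling below $z/2-b$. Time change each process, take $b=(\log n)^2-4$, and sum over integer endpoints in $[0,LnH+1]$. This gives (16). ∎

## 6 The Upper Bound

In this section, we prove the right inequality of (5) by two layered inductions. Fix
$$
\frac1{d-1}<q_2<q_1<q.
$$

Let $\mathcal A_k$ count the customers who join a queue of length at least $k$. Its intensity is $n\lambda s_k^d$. We use the family $\{\mathcal A_k:k\le n\}$ in Lemma 5. For $u\le t$,
$$
ns_{k+1}(t)\le\mathcal A_k(u,t]+\#\{i:Q_i(u)-D_i(u,t]>k\}.\tag{17}
$$
Indeed, suppose that $Q_i(t)>k$. If server $i$ received a customer in $(u,t]$, the last such customer found at least $k$ others there. Otherwise $Q_i(t)=Q_i(u)-D_i(u,t]$.

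### 6.1 The first layers

**Proposition 1.** *There are constants $C,W_0$ such that, for large $n$, the following holds on $\Omega_n$. If $W_0\le W\le n^{1/q_1}$ and $V^*(3W)+C\log\log W\le k\le n$, then*
$$
\sup_{-W\le t\le0}s_k(t)\le CW^{-q}+4\omega.
$$

**Proof.** Write $V^*=V^*(3W)$. Let $V^*\le j\le n$, $\tau\ge4$ and $[t-\tau,t]\subset[-3W,0]$.

A server with $Q_i(t-\tau)-D_i(t-\tau,t]>j$ is busy throughout this interval. If it has at least $\tau/2$ departures, then $Q_i(t-\tau)>V^*+\tau/2$. Otherwise $N_i(t-\tau,t]>\tau/2$, so $Z_i(t)>\tau/4$. By (13), (15), (16) and (17),
$$
s_{j+1}(t)\le2L\tau\sup_{[t-\tau,t]}s_j^d+C_1\tau^{-q}+3\omega.\tag{18}
$$
We take $C_1$ at least as large as the constant in (15).

Put $\delta(\tau)=2C_1\tau^{-q}+4\omega$. Since $q(d-1)>1$, we can choose $\kappa>0$ with $(1+\kappa)(1+q)<qd$. Also, $n^{1/q_1}\omega^{d-1}\to0$. Hence there is a constant $\tau_*\ge4$, with $\tau_*^\kappa\ge2$, such that for large $n$,
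$$
2L\tau'\delta(\tau)^d\le C_1(\tau')^{-q}+\omega\qquad\text{if }\tau\ge\tau_*\text{ and }\tau'=\tau^{1+\kappa}\le n^{1/q_1}.\tag{19}
$$

Choose $\tau_0\in[\tau_*,\tau_*^{1+\kappa}]$ so that the sequence $\tau_{l+1}=\tau_l^{1+\kappa}$ reaches $W$ at some step $l_*$. Then $l_*\le C\log\log W$ and $\sum_{l\le l_*}\tau_l\le2W$.

Let $j_0=\lceil V^*+\tau_0\rceil+1$. By (15), $s_{j_0}\le\delta(\tau_0)$ on $[-3W,0]$. Induction with (18) and (19) gives
$$
s_{j_0+l}\le\delta(\tau_l)\quad\text{on }[-3W+\tau_1+\cdots+\tau_l,\,0].
$$
Taking $l=l_*$ proves the proposition. ∎

Given $\varepsilon>0$, choose $\vartheta<\theta$ with $1/\vartheta<1/\theta+\varepsilon/2$, and then choose $\eta$ as in Lemma 2(a). That lemma and Proposition 1 give, for all large $W\le n^{1/q_1}$,
$$
P\Bigl(\sup_{[-W,0]}s_{k(W)}>W^{-q_2}\Bigr)\le W^{-c},\qquad k(W)=\lceil(\theta^{-1}+\varepsilon)\log W\rceil.\tag{20}
$$

### 6.2 The remaining layers

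Call an event depending on $n$ and $x$ *likely* if, for some $c,x_0>0$, its probability is at least $1-(\log x)^{-c}$ whenever $n\ge x\ge x_0$.

Let $U_i(t)$ be the workload of server $i$, that is, the time until all customers present there at time $t$ have left. Put $I=\lceil\log_d\log x\rceil$. The next proposition turns a bound on workloads into a bound on queue lengths.

**Proposition 2.** *Let $\tau=\tau(x)$ satisfy $(\log x)^\varepsilon\le\tau\le x^{1/q_1}/I$. Suppose it is likely that at most $n/(3x)$ servers have $U_i(0)>\tau$. Then it is likely that*
$$
K_n(x)\le I+(\theta^{-1}+\varepsilon)\log(I\tau).
$$

**Proof.** Put $W=I\tau$, $k=k(W)$ and $t_l=-W+l\tau$. Define $\kappa'>0$ by $1+2\kappa'=q_2(d-1)$, and put $\Gamma=W^{1+\kappa'}$. Let
$$
\delta_0=W^{-q_2},\qquad \delta_{l+1}=\max\{\Gamma\delta_l^d,\ 2/(3x)\}.
$$
We have $\delta_0\ge2/(3x)$ and $\Gamma\delta_0^{d-1}=W^{-\kappa'}$. Thus $\Gamma\delta_l^{d-1}=W^{-\kappa'd^l}$ until the sequence reaches $2/(3x)$, after which it stays there. Since $d^I\ge\log x$ and $W\to\infty$, we get $\delta_I=2/(3x)$ for large $x$.

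We claim it is likely that
$$
s_{k+l}\le\delta_l\ \text{ on }[t_l,0],\qquad 0\le l\le I.\tag{21}
$$
The case $l=0$ is (20). By stationarity and a union bound, it is likely that at each $t_l$ at most $n/(3x)$ servers have workload above $\tau$.

Count the points $t\in(-W,0]$ of $\mathcal A_{k+l}$ at which $s_{k+l}(t-)\le\delta_l$. This count has mean at most $LnW\delta_l^d$. By Markov's inequality, it is at most $n\Gamma\delta_l^d/2$ for every $l<I$, except with probability at most $2LIW^{-\kappa'}$.

Assume these events and (21) at step $l$. For $t\in[t_{l+1},0]$, apply (17) at level $k+l$ with $u=t_l$. Every server counted in the last term has $U_i(t_l)>\tau$. Therefore
$$
s_{k+l+1}(t)\le\tfrac12\Gamma\delta_l^d+\frac1{3x}\le\delta_{l+1}.
$$
This proves (21). In particular, $s_{k+I}(0)<1/x$. ∎

**Proof of the upper bound in Theorem 1.** Take $\varepsilon$ so small that $(1+\varepsilon)/q<1/q_1$. We apply Proposition 2 three times, each time with a better bound on the workloads.

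First let $\tau=x^{(1+\varepsilon)/q}$. If $U_i(-\tau)>\tau$, then server $i$ is busy on $[-\tau,0]$ and $Q_i(-\tau)>D_i(-\tau,0]$. Hence one of
$$
Z_i(0),\qquad Z_i(-\tau),\qquad X_i(-\tau)
$$
exceeds $\tau/4$. By Lemma 3, the expected fraction of servers of the first two kinds is at most $Cx^{-1-\varepsilon}$. By (14), the fraction of the third kind is at most $Ce^{-\gamma\tau/8}$ on the likely event $\Omega_n\cap\{V(-\tau)\le\tau/8\}$. Markov's inequality and stationarity now verify the hypothesis of Proposition 2. So it is likely that
$$
K_n(x)\le C\log x.\tag{22}
$$

Next, suppose it is likely that $K_n(6x)\le\bar k$, for an integer $\bar k=\bar k(x)$ with $1\le\bar k\le C\log x$. Put $T_1=1+T(x^{1+\varepsilon})$.

If $\nu$ is the stationary rate of service starts at a server, Campbell's formula gives $P(R_i(0)>t)=\nu E(S-t)^+$. Setting $t=0$ shows that $\nu\le1$. Thus $P(R_i(0)>T_1)$ and $P(S>T_1)$ are both at most $x^{-1-\varepsilon}$.

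A server with $Q_i(0)\le\bar k$ has workload at most $\bar kT_1$, unless its residual time or one of its next $\bar k-1$ service times exceeds $T_1$. The expected number of these exceptions is at most $n\bar kx^{-1-\varepsilon}$, so it is likely that there are at most $n/(6x)$. Also, fewer than $n/(6x)$ queues are longer than $K_n(6x)$.

Proposition 2 therefore applies with $\tau=\bar kT_1(\log x)^\varepsilon$, which is admissible by (4). It is likely that
$$
K_n(x)\le I+(\theta^{-1}+\varepsilon)\bigl(\log T_1+\log\bar k+\varepsilon\log\log x+\log I\bigr).\tag{23}
$$

By (22), we may first take $\bar k=\lceil C\log x\rceil$. Here and below, if $6x>n$ we use $K_n(6x)=K_n(n)$. Applying (23) with $\varepsilon/2$ in place of $\varepsilon$ shows it is likely that
$$
K_n(6x)\le C(\log T_1+\log\log x).
$$
Use this bound as the new $\bar k$. Now $\log\bar k=o(\log T_1+\log\log x)$, and (23) gives
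$$
K_n(x)\le f(x^{1+\varepsilon})+O(\varepsilon)(\log T_1+\log\log x),
$$
where the implied constant depends only on the model. The last bracket is $O(f(x^{1+\varepsilon}))$. This is immediate if $\theta<\infty$, and follows from (4) if $\alpha>0$. Since $\varepsilon$ is arbitrary, the upper bound is proved. ∎

## 7 The Lower Bound

In this section, we show that long queues do arise in the way described after Theorem 1. Fix a small $\varepsilon>0$, and put
$$
c_1=\frac{\rho}{4(1+L)},\qquad r=\frac1{\lceil8/c_1\rceil},\qquad c_0=\min\Bigl\{\frac{c_1}8,\frac{\rho r}2\Bigr\}.
$$
Take $\eta\le c_1/4$. If $\theta<\infty$, require also that $8Ld\eta\le\varepsilon\Delta$. Multiples of $r$ are called *grid times*. Define
$$
T_0=\tfrac12T(x^{1-\varepsilon}),\qquad \mathcal B=\{i:R_i(-T_0)>T_0\},\qquad F(u)=\{i:R_i(u)>r\}.
$$
The servers in $\mathcal B$ have no departure in $(-T_0,0]$, and those in $F(u)$ have none in $(u,u+r]$. These sets are known at times $-T_0$ and $u$, respectively. By (4), $T_0\le H$ for large $x$.

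In Lemma 5 we use the following family. For each $k\le n$ and each grid time $u\in[-H,0]$, count the arrivals after $u$ that join a queue of length $k$ in $F(u)$. For each $k\le n$, count also the arrivals after $-T_0$ that join a queue of length $k$ in $\mathcal B$.

### 7.1 Regular servers and blocked servers

Call server $i$ *regular* on $[t-\ell,t]$ if $Z_i(t)\le\eta\ell$. On every subinterval it then satisfies
$$
|M_i|+|N_i|\le2\eta\ell.\tag{24}
$$
On $\Omega_n$, for $t\in[-H,0]$, the fraction of irregular servers is at most $C\ell^{-q}+\omega$.

The first lemma says that a burst raises regular servers and blocked servers alike.

**Lemma 6.** *Suppose that at most $\eta n$ servers are irregular on $[t_0,t_0+\ell]$. Suppose that server $i$ is regular, or that it has no departure in this interval and satisfies $|M_i(t_0,t]|\le2\eta\ell$ throughout. Then*
$$
Q_i(t)\ge\int_{t_0}^t(\lambda-1)-4Ld\eta\ell,\qquad t_0\le t\le t_0+\ell.
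$$

**Proof.** For a regular server $j$, put $\widehat Q_j(t)=Q_j(t_0)+\int_{t_0}^t(a_j-1_{\{Q_j>0\}})$. If $i$ is not regular, put $\widehat Q_i(t)=Q_i(t_0)+\int_{t_0}^ta_i$. Each of these functions is within $2\eta\ell$ of the corresponding queue length, and $\widehat Q_i'\ge a_i-1$.

Let $j$ be regular. Whenever $\widehat Q_j-\widehat Q_i>4\eta\ell$, we have $Q_j>Q_i\ge0$. At almost every such time, (2) gives $\widehat Q_j'=a_j-1\le\widehat Q_i'$. It follows that $\widehat Q_j-\widehat Q_i\le Q_j(t_0)+4\eta\ell$ throughout, and so
$$
Q_i(t)\ge\int_{t_0}^t(a_j-1)-6\eta\ell.
$$
By (2), some regular $j$ has $\int_{t_0}^ta_j\ge\int_{t_0}^t\lambda-Ld\eta\ell$. Since $6+Ld\le4Ld$, the lemma follows. ∎

**Lemma 7.** *Suppose that at least half the servers are regular on an interval of length $\ell\ge1$, and that $\int\lambda\ge\rho\ell/2$ on it.*

*(a) Every regular server has at least $c_1\ell/2$ departures in the interval.*

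*(b) If the endpoints are integers, the interval contains a grid interval $[u,u+r]$ with $|F(u)|\ge2c_0n$.*

**Proof.** Let $t_0$ be the left endpoint, let $i$ be regular, and write $B_i,D_i$ for its totals over the interval. If the server is idle at time $v$, then $A_i(t_0,v]\le D_i(t_0,v]$. An idle server has $a_i\ge\lambda$, so (24) gives
$$
\int_{t_0}^v\lambda1_{\{Q_i=0\}}\le\int_{t_0}^va_i\le B_i+2\eta\ell.
$$
Take the supremum over idle times $v$, and add the integral of $\lambda$ over busy times. This gives $\rho\ell/2\le(1+L)B_i+2\eta\ell$. Hence $B_i\ge c_1\ell$, and by (24), $c_1\ell/2\le D_i\le3\ell/2$. This proves (a).

The server is busy at some time in at least $c_1\ell/r$ grid intervals. If $i\notin F(u)$ for such an interval, then $(u,u+r]$ contains a service start or a departure. This happens for at most $2D_i+1\le4\ell$ intervals. Thus $i\in F(u)$ for at least a fraction $c_1/2$ of the grid intervals. Averaging over the regular servers gives a grid time with $|F(u)|\ge c_1n/4$. ∎

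**Lemma 8.** *For those $x$ with $T_0\ge(\log x)^\varepsilon$, it is likely that $|\mathcal B|\ge2nx^{-1+\varepsilon/2}$.*

**Proof.** Let $\Sigma(y)$ be the number of services begun in $(-y,-T_0]$. By Lemmas 2(b), 3 and 7(a), there is a constant $c_2>0$ such that
$$
P(\Sigma(y)<c_2ny)\le CT_0^{-q},\qquad y\ge2T_0.\tag{25}
$$
Write $\overline G(t)=P(S>t)$. Summing over all service starts $\sigma\le-T_0$, define
$$
\Xi=\sum_\sigma\overline G(-\sigma)=\int\Sigma(y)\,G(dy).
$$
Consider the finite measure $y1_{\{y>2T_0\}}G(dy)$. By (25), Fubini's theorem and Markov's inequality, it is likely that the set $\{y:\Sigma(y)\ge c_2ny\}$ carries at least half of its mass. In that case,
$$
\Xi\ge\tfrac12c_2nE[S;S>2T_0]\ge\tfrac12c_2nx^{-1+\varepsilon}=:\xi.
$$

Given the past, a service begun at $\sigma\le-T_0$ is still in progress at time $0$ with probability $\overline G(-\sigma)$. The number of such services is $|\mathcal B|$. A Bernoulli variable $Y$ of mean $b$ satisfies $Ee^{-Y}\le e^{-3b/5}$. Multiply these conditional bounds over the starts in $(-y,-T_0]$, and let $y\to\infty$. Fatou's lemma gives $E\exp(3\Xi/5-|\mathcal B|)\le1$. Therefore
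$$
P(|\mathcal B|<\xi/2,\ \Xi\ge\xi)\le e^{-\xi/10}.
$$
Since $\xi\ge cx^\varepsilon$, the lemma follows. ∎

### 7.2 Climbing above a burst

Put $I_0=\lfloor(1-\varepsilon)\log_d\log x\rfloor$.

**Lemma 9.** *For large $x\le n$, the following holds on $\Omega_n$. Let $[u,u+r]\subset[-H,0]$ be a grid interval on which $\int\lambda\ge c_0$, and let $0\le k\le n-I_0$. Suppose that at least $c_0n$ servers of $F(u)$ have length at least $k$ at time $u$.*

*Let $\mathcal S=F(u)$, or let $\mathcal S=\mathcal B$ with $u\ge-T_0$. If at least $nx^{-1+\varepsilon/2}$ servers of $\mathcal S$ have length at least $k$ at time $u$, then at least $2n/x$ servers of $\mathcal S$ have length at least $k+I_0$ at time $u+r$.*

**Proof.** Split $[u,u+r]$ into $I_0$ consecutive pieces, each with $\int\lambda\ge c_0/I_0$. Put
$$
b=\frac{c_0}{8I_0},\qquad \delta_0=c_0,\qquad \delta_{j+1}=b\delta_j^d.
$$
For $j\le I_0$ and large $x$, we have $\delta_j\ge(bc_0)^{d^j}\ge x^{-\varepsilon/4}$.

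Let $m_0=c_0n$ if $\mathcal S=F(u)$, and let $m_0=nx^{-1+\varepsilon/2}$ if $\mathcal S=\mathcal B$. Put $m_j=m_0\delta_j/\delta_0$. Then
$$
m_j\ge nx^{-1+\varepsilon/4}\ge\max\{(\log n)^2,\ 2n/x\}.
$$
We show by induction that, after $j$ pieces, at least $m_j$ servers of $\mathcal S$ have length at least $k+j$. These queues cannot decrease up to time $u+r$. In particular, the assertion for $F(u)$ implies that $s_{k+j}\ge\delta_j$ throughout the next piece.

If at least $m_j/2$ servers of $\mathcal S$ exceed level $k+j$ at the end of that piece, we are done. Otherwise, at least $m_j/2$ of them have length exactly $k+j$ throughout it. By (2), the compensator of the arrivals to queues of this length in $\mathcal S$ then increases by at least
$$
\frac{m_j}2\,\delta_j^{d-1}\,\frac{c_0}{I_0}=4m_{j+1}.
$$
By (16), there are at least $m_{j+1}$ such arrivals. They occur at distinct servers, because there are no departures. This completes the induction. ∎

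**Proof of the lower bound in Theorem 1.** Choose an integer $\ell_0$ such that, on $\Omega_n$ and for large $n$, at least half the servers are regular on each interval of length $\ell_0$ in $[-H,0]$. Call such an interval *steady* if its endpoints are integers and $\int\lambda\ge\rho r/2$ on each of its grid intervals.

By Lemma 2(d), an interval of length $\ell_0$ with integer endpoints is steady with conditional probability at least $c$, given the past. By Lemma 7(b), on $\Omega_n$ every steady interval contains a grid interval with
$$
|F(u)|\ge2c_0n,\qquad \int_u^{u+r}\lambda\ge c_0.\tag{26}
$$

*Case one: $\theta<\infty$ and $T_0\ge(\log x)^\varepsilon$.* Put
$$
\ell=\Bigl\lfloor\frac{(1-\varepsilon)\log T_0}{\theta\Delta}\Bigr\rfloor,\qquad \ell'=\ell+\ell_0,\qquad k=\Bigl\lceil\frac{(1-3\varepsilon)\log T_0}{\theta}\Bigr\rceil.
$$
Place $\lfloor T_0/\ell'\rfloor$ consecutive slots of length $\ell'$ in $[-T_0,0]$, ending at $0$. Call a slot *successful* if $\int(\lambda-1)\ge(1-\varepsilon)\Delta\ell$ over its first $\ell$ time units and the remainder is steady.

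By Lemma 2(c) and (d), each slot is successful with conditional probability at least $cT_0^{-1+\varepsilon^2}$. The probability that none is successful is at most $\exp(-cT_0^{\varepsilon^2}/\log T_0)$. Thus a successful slot is likely.

Given the history at the start $t_0$ of a slot, the set $\mathcal B$ is known. Apply Meyer's theorem to the arrivals at its servers. For large $x$, the events that $|M_i(t_0,t]|>2\eta\ell'$ somewhere in the slot are contained in conditionally independent events of probability at most $1/16$. More than half of them occur with conditional probability at most $2^{-|\mathcal B|}$.

By Lemma 8, it is likely that $|\mathcal B|\ge2nx^{-1+\varepsilon/2}\ge n^{\varepsilon/2}$. There are at most $H$ slots. It is therefore likely that, in every slot, at least $nx^{-1+\varepsilon/2}$ servers of $\mathcal B$ satisfy $|M_i(t_0,t]|\le2\eta\ell'$ throughout.

Assume these events and $\Omega_n$. For large $x$, the fraction of irregular servers on any slot is at most $\min(\eta,c_0)$. Take a successful slot, and choose $u$ satisfying (26) in its steady part. By Lemma 6, the regular servers and the selected servers of $\mathcal B$ satisfy
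$$
Q_i(u)\ge(1-\varepsilon)\Delta\ell-\ell_0-4Ld\eta\ell'\ge k.
$$
In particular, at least $c_0n$ servers of $F(u)$ have length at least $k$. Since $k+I_0=O(\log n)$, Lemma 9 applies with $\mathcal S=\mathcal B$. The queues in $\mathcal B$ do not decrease up to time $0$, so
$$
K_n(x)\ge k+I_0\ge(1-4\varepsilon)f(x^{1-\varepsilon}).
$$

*Case two: $\theta=\infty$ or $T_0<(\log x)^\varepsilon$.* Here $f(x^{1-\varepsilon})\le(1+O(\varepsilon))\log_d\log x$, with an implied constant depending only on the model.

Put $\ell=\lceil\varepsilon\log\log x\rceil$. It is likely that $[-\ell,0]$ contains a steady interval. By (26) and Lemma 9, with $k=0$ and $\mathcal S=F(u)$, it is then likely that $s_{I_0}\ge2/x$ at some grid time in $[-\ell,0]$.

The first such grid time is a stopping time. Given the history at that time, a server has more than $2\ell$ further departures by time $0$ with probability at most
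$$
P(S_1+\cdots+S_{2\ell}\le\ell)\le e^{-c\ell},
$$
where the $S_j$ are independent copies of $S$. By Markov's inequality, it is likely that at least half of the queues of length at least $I_0$ lose at most $2\ell$ customers. Hence
$$
K_n(x)\ge I_0-2\ell\ge(1-O(\varepsilon))f(x^{1-\varepsilon}).
$$

Since $\varepsilon$ is arbitrary, the two cases complete the proof of Theorem 1. ∎

### 7.3 The expected fractions

**Proof of Theorem 4.** For the lower bound, fix a large $k$ and put $\ell=\lceil k/((1-2\varepsilon)\Delta)\rceil$. Suppose that $\Omega_n$ holds and that $\int_{-\ell}^0(\lambda-1)\ge(1-\varepsilon)\Delta\ell$. For large $n$, Lemma 6 then gives $s_k(0)\ge1-\eta\ge1/2$. By Lemma 2(c), on letting $n\to\infty$,
$$
E\pi_k\ge\tfrac12e^{-(1+\varepsilon)\theta\Delta\ell}.
$$
Since $\varepsilon$ is arbitrary, $\liminf_k k^{-1}\log E\pi_k\ge-\theta$.

For the upper bound we may take $p\ge2$, so that $q\ge1$. Fix $\vartheta<\theta$ and a large $k$, and choose $\eta$ as in Lemma 2(a). Consider the windows $W=2^l$ for $l_0\le l\le l_1$, where $l_0=\lceil\log_2W_0\rceil$ and $l_1=\lceil2\vartheta k\rceil$.

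By Proposition 1, there is $k'=k-C\log k$ such that, on the event $\Omega_n$ of Section 6 and for large $n$,
$$
V^*(3\cdot2^l)\le k'\quad\Longrightarrow\quad s_k(0)\le C2^{-l}+4\omega.
$$
Split according to the first $l$, if any, at which the condition on the left fails. If that index is $l_0$, use $s_k\le1$. Lemma 2(a) gives
$$
E\pi_k\le C\sum_{l=l_0}^{l_1}2^{-l}\cdot2^le^{-\vartheta k'}+C2^{-l_1}\le k^Ce^{-\vartheta k}.
$$
Letting $k\to\infty$ and then $\vartheta\uparrow\theta$ completes the proof. ∎

## 8 Concluding remarks

In this paper, we have described how bursty Markovian arrivals change the stationary supermarket model under assumption (1). When some regime is overloaded, the $d$ choices control how far a queue rises above the common backlog. The arrival process determines how high that backlog gets, and the service tail determines how long a server retains it. The doubly exponential law survives in the random profile exactly when the service time has a stretched exponential moment. For service times of finite variance, the expected fractions decay at the rate of the fluid queue.

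Several questions remain. Our estimates are of first order, and we have not determined whether the error for PH service times is bounded in probability. Theorem 1 excludes the case in which no regime is overloaded and $\alpha=0$; there, the results of [8] show that the coefficient of $\log\log x$ can depend on the service tail. We have also not proved that the subsequential limit $\pi$ is unique in distribution. Finally, it would be interesting to treat long-range dependent input, for which the largest backlog in a window can grow as a power of its length.
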